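\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{Exact Generation of Independent Samples in Regression\\ with Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One observation of a signal in Gaussian noise can be randomized into several
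independent observations of the same signal. We determine all noise
distributions for which this is possible. An observation with noise $Z$ yields
$L$ exactly independent observations if and only if the rounded value of $Z$ has
finite R\'enyi entropy of order $1/L$. The noise distribution need not be known
when a bound on its tails and draws of pure noise are available. For bounded
noise, less than one such draw per entry suffices on average. For every scalar
noise distribution and fixed $L$, we find the smallest variance of the new
samples up to a constant factor. The cost remains free of the dimension for
dependent entries under a Lee--Yang type condition, and the generated noise then
has i.i.d.\ entries with a prescribed distribution. Lower bounds show that the
tails and the dependence on $L$ are essentially optimal, and that sub-Gaussian
samples can be generated only from Gaussian noise.
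\end{abstract}

\section{Introduction}

Many procedures in high dimensional statistics first learn some structure from
the data and then use the data again to estimate or test within it. They are
easiest to justify when each stage sees a fresh sample. With a fixed design, as
in imaging, the observations often cannot be divided, because each carries a
different part of the signal. Consider the multiple response model
\begin{equation}\label{eq:model}
Y=XA+Z,
\end{equation}
with an $n\times p$ design $X$, an unknown $p\times m$ matrix $A$ and an
$n\times m$ noise matrix $Z$. If $Z$ is Gaussian and $Z'$ is an independent copy
of it, then $Y+Z'$ and $Y-Z'$ are independent samples from \eqref{eq:model} with
twice the noise variance.

\citet{MMS} use this device to create four samples in their analysis of two-way
sparse reduced-rank regression. Their method also performs well in simulations
with Student and bounded noise, and they identify the lack of independent
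samples as the obstacle to a non-Gaussian theory. The obstacle looks
fundamental: by the Kac--Bernstein theorem, $Z+Z'$ and $Z-Z'$ are independent
only for Gaussian $Z$. In this paper we allow arbitrary randomization and ask
for which noise the samples exist and what they cost. The structure of the mean
plays no role, so we write it as a vector $\theta\in\R^d$. The vector may stand
for one entry, one row, or the whole of $XA$.

\begin{definition}\label{def:split}
Let $Z$ have law $\mu$ on $\R^d$ and let $L\ge2$. An \emph{$L$-split} of $\mu$
with output laws $\nu_1,\dots,\nu_L$ is a Markov kernel which, for every
$\theta\in\R^d$, maps $\theta+Z$ to $(\theta+V_1,\dots,\theta+V_L)$, where the
$V_l\sim\nu_l$ are independent. Neither the kernel nor the $\nu_l$ may depend on
$\theta$.
\end{definition}

\paragraph{Main contributions}
First, we settle the question of existence. With $Q_k$ the unit cube centered at
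$k\in\Z^d$,
\[
\mu\text{ has an $L$-split}\quad\Longleftrightarrow\quad
\sum_{k\in\Z^d}\mu(Q_k)^{1/L}<\infty .
\]
No smoothness, symmetry or parametric form is involved. The same criterion,
applied to the envelope of a class of laws, decides whether one procedure can
split every member of the class into the same known output law, using only draws
of pure noise.

Second, we determine the cost. For every law on $\R$ we give a formula for the
smallest output variance, up to a factor depending only on $L$. Since the splits
are exact, they can be applied to any number of independent entries without
accumulating error. We also obtain a cost free of the dimension for a large
class of dependent noise. It contains every bounded random field with a finite
range of dependence.

\paragraph{Connection to the literature}
The Gaussian device goes back at least to \citet{Nem}. It is used in selective
inference \citep{TT,RY} and in average-case reductions \citep{BBH}. Data
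thinning \citep{Neu,Dha} produces exactly independent pieces from which the
observation can be recovered. It relies on closure under convolution or on
sufficiency, and so applies to special parametric families. Data fission
\citep{Lei} covers further models by allowing the pieces to be dependent. We
keep exact independence and give up recoverability. For the estimation problem
of \citet{MMS}, \citet{YGK} treat non-Gaussian errors with a different estimator
that needs no fresh samples.

A split is a comparison of experiments in the sense of \citet{Bla}; see
\citet{Tor}. The closest work is that of \citet{LBP}. They invert the noise by a
signed kernel and use rejection sampling to reduce Laplace, Erlang and uniform
location models to general targets, approximately and in a few cases exactly. We
also invert and reject. The difference is that we design targets whose inverse
is positive for all admissible noise laws. The idea of making a convolution
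quotient positive by smoothing appears in \citet{RS}. We further borrow the
infinite products of \citet{Ing}, the simulation argument of \citet{KO}, and the
coefficient estimate behind the theorem of \citet{Bohr}. Our result on dependent
noise can be read as an additive counterpart of the domination of finitely
dependent fields by product measures \citep{LSS}.

\paragraph{Organization}
Section~\ref{sec:method} gives an algorithm for bounded noise, and
Section~\ref{sec:ex} illustrates the results in model \eqref{eq:model}.
Section~\ref{sec:theory} states the general theorems and the lower bounds.
Section~\ref{sec:disc} discusses limitations. All proofs are in
Section~\ref{sec:proof}.

\paragraph{Notation}
Let $Q_k=k+[-\frac12,\frac12)^d$. The characteristic function of $\mu$ is
$\widehat\mu$, and $M(s)=\E\exp(\sum_is_iZ_i)$ for $s\in\C^d$. For
$w=(w_1,\dots,w_L)\in(\R^d)^L$ and $z\in\R^d$, put
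$w\pm z=(w_1\pm z,\dots,w_L\pm z)$. For a function $H$ of $w$, define
\[
\Delta_zH(w)=H(w)-H(w-z),\qquad SH=\E\,\Delta_ZH,\qquad
D^\alpha H(w)=\partial_z^\alpha H(w+z)\big|_{z=0},
\]
where $\alpha$ is a multi-index. The letters $c$ and $C$ denote positive
absolute constants.

\section{Methodology}\label{sec:method}

\subsection{Main Algorithm}

We look for a random vector $W=(W_1,\dots,W_L)$, independent of the data, such
that $Z+W_1,\dots,Z+W_L$ are i.i.d.\ with a chosen density $f$. Put
$F(w)=\prod_lf(w_l)$. The density $G$ of $W$ must solve $\E\,G(w-Z)=F(w)$, that
is, $(I-S)G=F$. Formally,
\begin{equation}\label{eq:neumann}
G=F+SF+S^2F+\cdots .
\end{equation}
The difficulty is to make this series converge to a nonnegative function. We do
so by choosing $f$ so flat that each difference operator shrinks $F$ at every
point, including the far tails.

The $j$th term of \eqref{eq:neumann} is the mean of
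$\Delta_{Z_1'}\cdots\Delta_{Z_j'}F$ over $j$ independent noise draws. A rejection
sampler needs only an unbiased estimate in $[0,1]$ of its acceptance
probability. Hence $\mu$ never has to be estimated.
Algorithm~\ref{algo} carries this out for one entry with bounded noise. For a
matrix with independent noise entries, it is run independently on each entry.

\begin{algorithm}[ht]
\caption{Exact splitting of one entry\label{algo}}
\KwIn{Observation $y$, density $f$, number $\eta\in(0,1/4]$, and a source of
independent draws from the noise law.}
\KwOut{Observations $y_1,\dots,y_L$.}
\nl Draw $w_1,\dots,w_L$ independently from $f$.

\nl Draw an integer $J\ge0$ with $\Prob(J=j)=\eta^j$ for $j\ge1$.

\nl If $J=0$, set $U=0$. Otherwise take fresh noise draws $Z_1',\dots,Z_J'$ and set
\[
U=\frac{\Delta_{Z_1'}\cdots\Delta_{Z_J'}F(w)}{\eta^JF(w)} .
\]

\nl With probability $(1+U)/2$, return $y+w_1,\dots,y+w_L$. Otherwise go to step 1.
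\end{algorithm}

\subsection{Choice of the Output Density}

Let $\cB(\beta)$ be the set of smooth functions $f:\R\to(0,\infty)$ with
\[
|f^{(k)}(x)|\le\beta^kf(x)\qquad\text{for all }k\ge1,\ x\in\R .
\]
Gaussian densities belong to no such set. Our building block is
$\phi(x)=6(x-\sin x)/x^3$, which lies in $\cB(3)$. Define the probability density
\begin{equation}\label{eq:fstar}
f_*(x)\propto\prod_{j\ge1}\phi(\lambda_jx),\qquad
\lambda_j\propto\frac1{j\log^2(j+1)},\qquad\sum_j\lambda_j=\frac13 .
\end{equation}
Lemma~\ref{lem:flat} shows that $f_*$ is symmetric, lies in $\cB(1)$, and has
nearly exponential tails:
\begin{equation}\label{eq:tail}
f_*(x)\le C\exp\{-c|x|/\log^2(e+|x|)\}.
\end{equation}
Thus $f_\beta(x)=\beta f_*(\beta x)$ is a density in $\cB(\beta)$ with variance
$C/\beta^2$. If finite variance is all that is needed, the simpler density
proportional to $\phi(\beta x/6)^2$ will do.

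\begin{proposition}\label{prop:algo}
Let $\mu$ be any law on $[-b,b]$, and let $f\in\cB(\beta)$ be a density with
$\beta=\log(1+\eta)/(Lb)$. Then Algorithm~\ref{algo} is an $L$-split of $\mu$
whose output laws all have density $f$. In expectation it uses two rounds, at
most two evaluations of $F$, and $2\eta/(1-\eta)^2\le8/9$ noise draws.
\end{proposition}

\subsection{Access to the Noise}

If $\mu$ is known, the draws are simulated, as in the Gaussian device. Otherwise
they may come from calibration measurements or from responses known to carry no
signal. Some information of this kind is needed. Suppose that the same $W$
splits two bounded laws $\mu_0$ and $\mu_1$. Then
$r=\widehat\mu_0/\widehat\mu_1$ satisfies $r(s+t)=r(s)r(t)$ near the origin, and
so the two laws are translates of each other.

\section{Examples}\label{sec:ex}

\subsection{Student and Bounded Noise}

For Student noise with $q$ degrees of freedom,
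$\mu(Q_k)\asymp(1+|k|)^{-q-1}$. By Theorems~\ref{thm:exist} and~\ref{thm:cost}
below, an $L$-split exists if and only if $L<q+1$. It can be chosen with all
variances finite if and only if $3L<q+1$. In particular, Cauchy noise cannot be
split at all. For the three laws simulated by \citet{MMS}, the largest possible
numbers of samples are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline\hline
Noise law & Any output laws & Outputs with finite variance\\\hline
$t_5$ & 5 & no split\\
$t_{10}$ & 10 & 3\\
Sum of three uniforms & unlimited & unlimited\\\hline\hline
\end{tabular}
\end{center}

The four samples used in their analysis therefore exist in all three cases, but
can all have finite variance only in the last. If the rows of $Z$ are
multivariate $t_q$ vectors in $\R^m$, a row has an $L$-split if and only if
$q>(L-1)m$.

\subsection{Inference after Selection}

Suppose that the entries of $Z$ are i.i.d.\ with an unknown law on $[-b,b]$ from
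which draws are available. Algorithm~\ref{algo} with $L=2$, $\eta=1/4$ and
$f=f_\beta$ gives independent matrices $Y_{(1)}$ and $Y_{(2)}$. Both follow
\eqref{eq:model} with i.i.d.\ noise of density $f_\beta$.

Apply any method to $Y_{(1)}$ to select predictors, responses and singular
vectors, and let $B$ be any nonzero $n\times m$ matrix built from the result.
Given $Y_{(1)}$, the error $\langle B,Y_{(2)}\rangle-\langle B,XA\rangle$ has a
known continuous distribution with variance at most $Cb^2\|B\|_{\rm F}^2$. Its
quantiles give a confidence interval for $\langle B,XA\rangle$ with exact
conditional coverage. This holds for every $n$, $p$, $m$ and design $X$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Existence and Upper Bounds}

We state the criterion for a class of laws. A known law is the case of a class
with one member.

\begin{theorem}\label{thm:exist}
Let $L\ge2$ and let $\cP$ be a tight class of laws on $\R^d$. The following are
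equivalent.
\begin{enumerate}
\item[(i)] $\displaystyle\sum_{k\in\Z^d}\ \sup_{\mu\in\cP}\mu(Q_k)^{1/L}<\infty$.
\item[(ii)] There are laws $\nu_1,\dots,\nu_L$ such that every $\mu\in\cP$ has an
$L$-split with these output laws.
\item[(iii)] There are a smooth positive density $f$ and a randomized procedure,
both depending only on $\cP$ and $L$, with the following property. For every
$\mu\in\cP$, the procedure reads an almost surely finite number of independent
draws from $\mu$ and returns $W$ such that, for an independent $Z\sim\mu$, the
vectors $Z+W_1,\dots,Z+W_L$ are i.i.d.\ with density $f$.
\end{enumerate}
\end{theorem}

We turn to the cost. For a law $\mu$ on $\R$, let $v_L(\mu)$ be the infimum of
$\max_l\Var(V_l)$ over all $L$-splits. Define
\[
h_L(\mu)=\inf\Big\{h>0:\ \sum_{k\in\Z}k^2\,\mu(a+hQ_k)^{1/L}\le1
\text{ for some }a\in\R\Big\}.
\]
Here $\inf\emptyset=\infty$. By subadditivity of $x^{1/L}$, the scale $h_L(\mu)$
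is finite exactly when $\sum_kk^2\mu(Q_k)^{1/L}$ is.

\begin{theorem}\label{thm:cost}
For every law $\mu$ on $\R$ and every $L\ge2$,
\[
\tfrac1{64}\,h_L(\mu)^2\le v_L(\mu)\le CL^2\,h_L(\mu)^2 .
\]
\end{theorem}

When the entries of $Z$ are dependent, they cannot be split one at a time. The
next condition allows a joint split at the same cost.

\begin{condition}[Zero-free condition]\label{cond}
For some $b>0$ and all $s\in\C^d$ with $\|s\|_\infty<1/b$, the expectation
$M(s)$ converges absolutely and $|\partial_iM(s)|\le b\,|M(s)|$ for
$i=1,\dots,d$.
\end{condition}

Since $M(0)=1$, Gronwall's inequality shows that such an $M$ has no zeros in
this polydisc. Recall that a graph on $\{1,\dots,d\}$ is a dependency graph if
any two disjoint sets of entries with no edge between them are independent.

\begin{proposition}\label{prop:cond}
Condition~\ref{cond} holds in each of the following cases.
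\begin{enumerate}
\item[(a)] The entries are independent and $\E e^{|Z_i|/a}\le2$. Here $b=4a$.
\item[(b)] The joint cumulants satisfy
$\sum_{i_2,\dots,i_j}|\kappa(Z_{i_1},\dots,Z_{i_j})|\le(j-1)!\,a^j$ for all $i_1$
and all $j\ge1$. Here $b=2a$.
\item[(c)] The entries are bounded by $a$ and have a dependency graph of maximal
degree $\delta$. Here $b=4e(\delta+1)a$.
\item[(d)] The entries take values in $\{0,\dots,N\}$, and $M$ has no zeros with
$\|s\|_\infty<r$, where $r\le1$. Here $b=3N/r$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:dep}
Let $Z\in\R^d$ satisfy Condition~\ref{cond}, let $L\ge1$, and put
$\beta=1/(5Lb)$. Choose any densities $f_{li}\in\cB(\beta)$ for $l\le L$ and
$i\le d$. Then there is a $W$, independent of $Z$, such that the $Ld$ variables
$Z_i+W_{li}$ are independent with densities $f_{li}$.
\end{theorem}

Take all $f_{li}=f_\beta$ and $d=nm$. One response matrix from \eqref{eq:model}
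then becomes $L$ independent response matrices with the same $X$ and $A$. Their
noise entries are i.i.d.\ and symmetric, with variance at most $CL^2b^2$,
whatever the values of $n$, $p$ and $m$.

\subsection{Lower Bounds}

The following theorem shows that the main features of the construction cannot be
avoided.

\begin{theorem}\label{thm:lower}
In parts (i)--(iii), let $V_1,\dots,V_L$ be the output noise of any $L$-split of
$\mu$.
\begin{enumerate}
\item[(i)] If $\E\exp(\|V_l\|_2^{1+\epsilon})<\infty$ for $l=1,2$ and some
$\epsilon>0$, then $\mu$ is Gaussian, possibly degenerate.
\item[(ii)] If $d=1$ and $\widehat\mu(s_0)=0$, then
$\max_l\Var(V_l)\ge2L^2/s_0^2$, and for every $l$,
\[
\int_1^\infty t^{-2}\log\Prob(|V_l|>t)\,dt>-\infty .
\]
\item[(iii)] If $V_1,V_2$ have covariance matrices $\Sigma_1,\Sigma_2$, then
$\Var(\|Z-\E Z\|_2^2)\le\mathrm{tr}(\Sigma_1\Sigma_2)$.
\item[(iv)] Let $Z$ be bounded and let $\beta>0$. If the conclusion of
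Theorem~\ref{thm:dep} holds with $L=1$ for all choices of densities in
$\cB(\beta)$, then $M$ has no zeros with $\|s\|_\infty\le c\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) explains why no non-Gaussian split can be found among sub-Gaussian
laws. Part (ii) applies to uniform and Rademacher noise. For them the factor
$L^2$ in Theorems~\ref{thm:cost} and~\ref{thm:dep} is necessary, and $\log^2$ in
\eqref{eq:tail} cannot be replaced by $\log$.

Part (iii) shows that dependence has to be restricted. If $Z$ is zero with
probability $1/2$ and a vector of independent signs otherwise, then
$\|\Sigma_1\|_{\rm op}\|\Sigma_2\|_{\rm op}\ge d/4$. Finally, for noise with
values in $\{0,\dots,N\}^d$ and fixed $N$, part (iv) and
Proposition~\ref{prop:cond}(d) give a characterization. The conclusion of
Theorem~\ref{thm:dep} holds with $\beta$ free of $d$ if and only if $M$ has a
zero-free polydisc of radius free of $d$.
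\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

The existence of independent samples is decided by the tails of the noise alone.
Their cost is free of the dimension for independent entries and for a wide range
of dependent ones. What is special about Gaussian noise is that the generated
samples can have light tails.

The results have limitations. Our numerical constants are large, and a split
generally loses information. The lower bounds concern procedures that work for
every mean, as the Gaussian device does. Algorithm~\ref{algo} is fast, but we do
not bound the running time in Theorem~\ref{thm:exist}(iii). In
Theorem~\ref{thm:dep} the density of $W$ is explicit, but we have no fast sampler
for it. An analysis such as that of \citet{MMS} also uses Gaussian tail
inequalities, which must be replaced by those for the output law. We have not
repeated that analysis.

It would be interesting to know whether every isotropic log-concave law has an
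exact $2$-split whose covariances are bounded independently of the dimension.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Proposition~\ref{prop:algo}}

By Leibniz's rule, the product of members of $\cB(\beta)$ and $\cB(\beta')$ lies
in $\cB(\beta+\beta')$. If $f\in\cB(\beta)$, then
$x\mapsto f(x_0+\lambda x)$ lies in $\cB(|\lambda|\beta)$.

\begin{lemma}[Flat densities]\label{lem:flat}
We have $\phi\in\cB(3)$. The density $f_*$ is well defined and symmetric, lies in
$\cB(1)$, and satisfies \eqref{eq:tail}.
\end{lemma}

\begin{proof}
Integration by parts gives $\phi(x)=3\int_0^1(1-s)^2\cos(sx)\,ds$. Hence $\phi$
is entire and even, $\phi(0)=1$, and $\phi(x)\le\min(1,12/x^2)$ on $\R$. Also
$\phi(x)\ge3/(3+x^2)$. This follows from $\sin x/x\le1/2$ when $|x|\ge2$, and
from $\phi(x)\ge1-x^2/20$ when $|x|\le2$.

For $k\ge1$ put $u_k(s)=s^k(1-s)^2$. Then
$\phi^{(k)}(x)=3\int_0^1u_k(s)\cos(sx+k\pi/2)\,ds$, so $|\phi^{(k)}|\le1/4$.
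Since $u_k(0)=u_k(1)=u_k'(1)=0$, two integrations by parts give
\[
x^2|\phi^{(k)}(x)|\le3\Big(|u_k'(0)|+\int_0^1|u_k''|\Big)\le8 .
\]
Indeed, the bracket equals $1+5/3$ for $k=1$. For $k\ge2$ it is at most
$8/(k+1)$, by integrating the three Leibniz terms of $u_k''$ separately.
Therefore $|\phi^{(k)}|\le9/(3+x^2)\le3\phi$.

The product in \eqref{eq:fstar} converges locally uniformly on $\C$, because
$\phi(z)=1+O(|z|^2)$ near zero, and its limit is positive on $\R$. The partial
products lie in $\cB(1)$, and hence so does the limit. For large real $x$, at
least $c|x|/\log^2|x|$ indices have $\lambda_j|x|\ge6$. Each of them contributes
a factor at most $1/3$, and the other factors are at most one. This proves
\eqref{eq:tail}.
\end{proof}

Let $F$ be a positive probability density on $(\R^d)^L$ such that
\begin{equation}\label{eq:flat}
|D^\alpha F|\le\gamma^{|\alpha|}F\qquad\text{for all }\alpha .
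\end{equation}
For measurable $H$ such that every $z\mapsto H(w+z)$ is smooth, define
\[
\|H\|=\sup_{\alpha,w}\frac{|D^\alpha H(w)|}{\gamma^{|\alpha|}F(w)} .
\]
Thus $\|F\|=1$. Operator norms below refer to this norm.

\begin{lemma}[Inversion]\label{lem:inv}
Assume \eqref{eq:flat} and let $\|H\|<\infty$.
\begin{enumerate}
\item[(a)] We have $F(w-z)\le e^{\gamma\|z\|_1}F(w)$ and
$H(w-z)=\sum_\alpha z^\alpha(-D)^\alpha H(w)/\alpha!$. Moreover,
$\|\Delta_z\|\le e^{\gamma\|z\|_1}-1$.
\item[(b)] If a finite measure $\rho$ satisfies $\int F(w-z)\,\rho(dz)\le aF(w)$
for all $w$, then $\|\int H(\cdot-z)\,\rho(dz)\|\le a\|H\|$.
\item[(c)] If $\|S\|\le1/4$, then \eqref{eq:neumann} defines a probability
density with $|G-F|\le F/3$. If $W\sim G$ is independent of $Z$, then $W+Z$ has
density $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (a) follows from $|D_i\log F|\le\gamma$. It bounds the Taylor
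remainder of order $j$ for $H(w-z)$ by
$\|H\|e^{\gamma\|z\|_1}F(w)(\gamma\|z\|_1)^j/j!$, which tends to zero. Applying
the expansion to each $D^\alpha H$ bounds $\|\Delta_z\|$.

For (b), differentiate under the integral. Part (a) supplies the domination.

For (c), $|S^jF|\le4^{-j}F$ gives $|G-F|\le F/3$. By dominated convergence,
$\E\,G(w-Z)=\sum_{j\ge0}(S^jF-S^{j+1}F)(w)=F(w)$. Integrating over $w$ shows that
$G$ has mass one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algo}]
The product $F$ satisfies \eqref{eq:flat} with $\gamma=L\beta$. By
Lemma~\ref{lem:inv}(a), $\|\Delta_z\|\le\eta$ for $|z|\le b$. Hence $|U|\le1$ and
$\|S\|\le1/4$. Given $w$, a round accepts with probability
\[
\frac12\Big(1+\sum_{j\ge1}\frac{S^jF(w)}{F(w)}\Big)=\frac{G(w)}{2F(w)} .
\]
So each round accepts with probability $1/2$, and the accepted $w$ has density
$G$ and is independent of $y$. Lemma~\ref{lem:inv}(c) shows that the output is a
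split. On average, a round uses $\sum_{j\ge1}j\eta^j$ draws and
$\sum_{j\ge1}(2\eta)^j\le1$ evaluations of $F$. Wald's identity completes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

\paragraph{Reduction to additive splits.}
The next lemma is the classical invariance argument for location experiments
\citep{Boll,Tor}.

\begin{lemma}\label{lem:add}
If $\mu$ has an $L$-split with output laws $\nu_l$, then there is a $W$,
independent of $Z$, with $W+Z\sim\nu_1\otimes\cdots\otimes\nu_L$.
\end{lemma}

\begin{proof}
Write the output of the kernel at input $y$ as $W(y)+y$. Let $\theta_N$ be uniform
on $[-N,N]^d$ and independent of $Z$. Then $W(\theta_N+Z)+Z$ has law
$\bigotimes_l\nu_l$. The total variation distance between $(Z,\theta_N+Z)$ and
$(Z,\theta_N)$ is at most $\E\min\{1,\|Z\|_1/(2N)\}$, which tends to zero. Hence
$W(\theta_N)+Z$ converges in law to $\bigotimes_l\nu_l$. The vectors
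$W(\theta_N)$ are therefore tight. They are independent of $Z$, so any weak
subsequential limit has the required property.
\end{proof}

\paragraph{Analysis of the tails.}
For heavy tailed noise, flatness controls only the small values of $Z$. The
large values are absorbed by building their $L$th roots into the output law.

Fix $h>0$ and an integer $K\ge1$. Call $k\in\Z^d$ \emph{outer} if
$\|k\|_\infty>K$. Let $b_k\ge0$ be given for outer $k$, with
$B=\sum_kb_k\le1/8$. Put $\gamma=1/\{8dh(K+1)\}$ and define
\begin{equation}\label{eq:heavy}
\rho=\sum_{k\text{ outer}}b_k\delta_{hk},\qquad
\pi=(1-4B)\sum_{j\ge0}(4\rho)^{*j},\qquad
f=\pi*f_{\gamma/L}^{\otimes d},\qquad F(w)=\prod_{l=1}^Lf(w_l).
\end{equation}
Then $\pi$ is a probability measure and
$|\partial^\alpha f|\le(\gamma/L)^{|\alpha|}f$. So \eqref{eq:flat} holds by
Leibniz's rule.

\begin{lemma}\label{lem:heavy}
Let $\mu'$ be a measure carried by the outer cells $hQ_k$, with
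$\mu'(hQ_k)\le\epsilon b_k^L$. Then $\|\int\Delta_z\,\mu'(dz)\|\le\epsilon/10$.
If $\mu$ has mass at most one and $\mu(hQ_k)\le b_k^L$ for all outer $k$, then
$\|\int\Delta_z\,\mu(dz)\|\le1/4$.
\end{lemma}

\begin{proof}
Since $4\rho*\pi\le\pi$, we have $\rho*f\le f/4$. By Lemma~\ref{lem:inv}(a),
\begin{align*}
\int F(w-z)\,\mu'(dz)
&\le\epsilon e^{1/8}\sum_k\prod_{l=1}^Lb_kf(w_l-hk)\\
&\le\epsilon e^{1/8}\prod_{l=1}^L\sum_kb_kf(w_l-hk)
\le\epsilon e^{1/8}4^{-L}F(w).
\end{align*}
The mass of $\mu'$ is at most $\epsilon B^L$. As $L\ge2$,
Lemma~\ref{lem:inv}(b) bounds the first operator norm by
$\epsilon(1/64+e^{1/8}/16)\le\epsilon/10$. On the remaining cells
$\gamma\|z\|_1\le1/8$, so $\|\Delta_z\|\le e^{1/8}-1\le0.15$. Adding the two
bounds with $\epsilon=1$ gives the second claim.
\end{proof}

\paragraph{Simulation from noise draws.}
Call a function $a(\mu,w)$ \emph{estimable} if it is a uniform limit, over
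$\mu\in\cP$ and $w$, of functions $\E_\mu t(w;Z_1',\dots,Z_N')$ with $t$ bounded
and measurable. Estimable functions form a vector space. The following argument
adapts that of \citet{KO}.

\begin{lemma}\label{lem:coin}
If $a$ is estimable with values in $[1/4,3/4]$, then
$a=\sum_{j\ge1}2^{-j}\E_\mu t_j$ for some statistics $t_j$ with values in
$[0,1]$, each using finitely many draws.
\end{lemma}

\begin{proof}
Put $a_1=a$. Suppose that $a_j$ is estimable with values in $[1/4,3/4]$. Take a
bounded statistic whose mean is uniformly within $1/8$ of $2a_j-1/2\in[0,1]$.
Average it over enough independent batches to make its standard deviation at
most $1/8$, and clip the average to $[0,1]$. The result $t_j$ satisfies
$|\E_\mu t_j-(2a_j-1/2)|\le1/4$. Hence $a_{j+1}=2a_j-\E_\mu t_j$ is again
estimable with values in $[1/4,3/4]$. Now iterate
$a_j=(\E_\mu t_j+a_{j+1})/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
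Clearly (iii) implies (ii).

Assume (ii). Choose $R$ such that $\Prob(\max_l\|V_l\|_\infty\le R)\ge3/4$ and
$\mu([-R,R]^d)\ge3/4$ for all $\mu\in\cP$. Fix $\mu$ and take $W$ from
Lemma~\ref{lem:add}. The event $\{\max_l\|W_l\|_\infty\le2R\}$ has probability at
least $1/2$ and is independent of $Z$. On this event, $Z\in Q_k$ forces every
$V_l$ into $I_k=k+[-2R-1,2R+1]^d$. Thus $\mu(Q_k)\le2\prod_l\nu_l(I_k)$. The
inequality of arithmetic and geometric means gives
\[
\sup_{\mu\in\cP}\mu(Q_k)^{1/L}\le\frac2L\sum_{l=1}^L\nu_l(I_k).
\]
The cubes $I_k$ have bounded overlap, so (i) follows.

Assume (i). A convergent series of nonnegative terms stays convergent after
multiplication by a sequence that tends to infinity slowly enough. So there are
a summable sequence $b_k$ and numbers $\epsilon_k\le1$, tending to zero, with
$\mu(Q_k)\le\epsilon_kb_k^L$ for all $\mu\in\cP$. Take $h=1$, choose $K$ such
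that $B\le1/8$, and define $f$ and $F$ by \eqref{eq:heavy}. They do not depend on
$\mu$. By Lemmas~\ref{lem:heavy} and~\ref{lem:inv}(c), it suffices to sample from
$G_\mu=\sum_jS^jF$, and
\[
a(\mu,w)=\frac{G_\mu(w)}{2F(w)}\in[1/3,2/3].
\]

We claim that $a$ is estimable. For integers $R\ge K$, let $S_R$ be the integral
of $\Delta_z$ against $\mu$ over the cells with $\|k\|_\infty\le R$.
Lemma~\ref{lem:heavy} gives $\|S_R\|\le1/4$ and
$\|S-S_R\|\le\sup_{\|k\|_\infty>R}\epsilon_k$. Hence
$\sum_{j\le R}S_R^jF/(2F)\to a$ uniformly in $\mu$ and $w$. Each $S_R^jF/F$ is
the mean of $\Delta_{Z_1'}\cdots\Delta_{Z_j'}F/F$ times the indicator that all
$j$ draws lie in those cells. This statistic is bounded by
Lemma~\ref{lem:inv}(a), which proves the claim.

The procedure draws $w\sim F$, picks $j\ge1$ with probability $2^{-j}$, and
accepts $w$ with the probability $t_j$ from Lemma~\ref{lem:coin}. It repeats with
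fresh draws until it accepts. Each round accepts with probability $1/2$, and the
accepted vector has density $G_\mu$. This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

\paragraph{Upper bound.}
Let $h$ and $a$ satisfy the inequality in the definition of $h_L(\mu)$. A
translation of $Z$ can be absorbed in $W$, so assume $a=0$. Take $K=2$ and
$b_k=\mu(hQ_k)^{1/L}$. Then $B\le1/9$. By Lemmas~\ref{lem:heavy}
and~\ref{lem:inv}(c), $\mu$ has a split with the output density $f$ of
\eqref{eq:heavy}, where $\gamma=1/(24h)$.

The factor $f_{\gamma/L}$ has variance at most $CL^2h^2$. If $B=0$, then
$\pi=\delta_0$. Otherwise $\pi$ is the law of a sum of $N$ independent jumps with
law $\rho/B$, where $\Prob(N=j)=(1-4B)(4B)^j$. A jump has second moment at most
$h^2/B$, and $\E N^2\le24B$. So $\pi$ has second moment at most $24h^2$. This
proves the upper bound.

\paragraph{Lower bound.}
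Take a split with all variances at most $v$, where $0<v<\infty$. By
Lemma~\ref{lem:add}, write $V_l=Z+W_l$, and shift $W_l$ so that $\E V_l=0$.
Chebyshev's inequality and independence give
$\Prob(\max_l|V_l|\le2\sqrt v)\ge(3/4)^L$. Conditioning on $Z$, we find an $a$
with
\[
\Prob\big(\max_l|a+W_l|\le2\sqrt v\big)\ge(3/4)^L .
\]
Put $h=8\sqrt v$ and $I_k=[kh-3h/4,\,kh+3h/4]$. On the last event,
$Z\in a+hQ_k$ forces all $V_l$ into $I_k$. Hence
\[
\mu(a+hQ_k)^{1/L}\le\frac43\prod_l\Prob(V_l\in I_k)^{1/L}
\le\frac4{3L}\sum_l\Prob(V_l\in I_k).
\]
A point $x$ lies in at most two of the $I_k$, and $x\in I_k$ implies
$k^2\le16x^2/h^2$. Therefore
$\sum_kk^2\mu(a+hQ_k)^{1/L}\le\frac43\cdot32v/h^2<1$, and $h_L(\mu)^2\le64v$.
\qed

\subsection{Proof of Theorem~\ref{thm:dep}}

The bound on $\|S\|$ used so far grows with $d$, so \eqref{eq:neumann} is no
longer useful. We invert the noise through the power series of $1/M$ and prove
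positivity one coordinate at a time.

Let $\mathcal A_d$ be the set of zero-free holomorphic functions $\Psi$ on the
open unit polydisc of $\C^d$ that have real Taylor coefficients and satisfy
\[
\Psi(0)>0,\qquad|\partial_i\Psi|\le|\Psi|\quad(i=1,\dots,d).
\]
Let $\mathcal A_0=(0,\infty)$. The point of the next lemma is that the bound on
the derivatives is preserved with no loss at all.

\begin{lemma}[Elimination of one variable]\label{lem:elim}
Let $m_0=1$, and let $m_k$ be real with $|m_k|\le5^{-k}$. For a holomorphic
function $\psi(z)=\sum_k\psi_kz^k$ on the unit disc, put
$\ell(\psi)=\sum_km_k\psi_k$. If $\Psi\in\mathcal A_d$, then
$\widetilde\Psi(s')=\ell(\Psi(\cdot,s'))$ belongs to $\mathcal A_{d-1}$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, the series for $\widetilde\Psi$ converges locally
uniformly. So $\widetilde\Psi$ is holomorphic with real coefficients and may be
differentiated termwise.

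Fix $s'$ and put $\psi(z)=\Psi(z,s')/\Psi(0,s')$. The function $\psi'/\psi$ is
bounded by one, and hence so are its Taylor coefficients. Comparing coefficients
in $\psi'=(\psi'/\psi)\psi$ gives $(k+1)|\psi_{k+1}|\le\sum_{j\le k}|\psi_j|$.
Since $\psi_0=1$, all $|\psi_k|\le1$. It follows that
\begin{equation}\label{eq:ell}
|\ell(\psi)-1|\le\tfrac14,\qquad|\ell(z^k\psi)|\le\tfrac54\,5^{-k}.
\end{equation}
Thus $\widetilde\Psi(s')=\Psi(0,s')\ell(\psi)$ is nonzero, and it is positive at
$s'=0$.

Now let $i\ge2$ and write
$g(z)=\partial_i\Psi(z,s')/\Psi(z,s')=\sum_kg_kz^k$. Choose $\omega$ of modulus
one with $\omega g_0=|g_0|$. As $|g|\le1$, the function $1-\omega g$ has
nonnegative real part. Carath\'eodory's coefficient inequality then gives
$|g_k|\le2(1-|g_0|)$ for $k\ge1$. By \eqref{eq:ell},
\[
\Big|\frac{\partial_i\widetilde\Psi(s')}{\widetilde\Psi(s')}\Big|
=\Big|g_0+\sum_{k\ge1}g_k\frac{\ell(z^k\psi)}{\ell(\psi)}\Big|
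\le|g_0|+2(1-|g_0|)\cdot\frac43\cdot\frac54\cdot\frac14\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Let $F=\prod_iF_i$, where $F_i(w)=\prod_lf_{li}(w_{li})$. Then \eqref{eq:flat}
holds with $\gamma=1/(5b)$. By Condition~\ref{cond}, the function
$\Psi(s)=1/M(s/b)=\sum_\alpha c_\alpha s^\alpha$ lies in $\mathcal A_d$. Define
\[
G=\sum_\alpha c_\alpha(-bD)^\alpha F .
\]
Since $\sum_\alpha|c_\alpha|5^{-|\alpha|}<\infty$, the series may be
differentiated termwise and $\|G\|<\infty$.

Condition~\ref{cond} gives
$\E e^{\gamma\|Z\|_1}\le\sum_{u\in\{\pm1\}^d}M(\gamma u)<\infty$. So we may take
expectations in the Taylor expansion of Lemma~\ref{lem:inv}(a). This yields the
absolutely convergent series
\[
\E\,G(w-Z)=\sum_{\alpha,\alpha'}
\frac{\E Z^{\alpha'}}{\alpha'!\,b^{|\alpha'|}}\,c_\alpha\,
(-bD)^{\alpha+\alpha'}F(w)=F(w),
\]
where the last equality holds because $M(s/b)\Psi(s)=1$.

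It remains to show that $G>0$. Fix $w$ and put
$m_{ik}=(-bD_i)^kF_i(w)/F_i(w)$. These numbers are real, with $m_{i0}=1$ and
$|m_{ik}|\le5^{-k}$. The derivative $D_i$ acts only on the factor $F_i$, so
\[
\frac{G(w)}{F(w)}=\sum_\alpha c_\alpha\prod_{i=1}^dm_{i\alpha_i}.
\]
This is the number obtained by applying Lemma~\ref{lem:elim} to $\Psi$ once for
each coordinate. It lies in $\mathcal A_0$, so $G(w)>0$. Integrating
$\E\,G(w-Z)=F(w)$ over $w$ shows that $G$ has mass one. Take $W\sim G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
(a) Here $M(s)=\prod_iM_i(s_i)$. For $|s_i|\le1/(4a)$, Jensen's inequality gives
$|M_i(s_i)-1|\le2^{1/4}-1<1/2$. Also
$|M_i'(s_i)|\le\E|Z_i|e^{|Z_i|/(4a)}\le a\,\E e^{|Z_i|/a}\le2a$.

(b) The cumulant series $\Lambda(s)$ converges absolutely for
$\|s\|_\infty<1/a$. Hence so does the moment series $e^{\Lambda(s)}$. Its even
part shows that $\E\cosh\langle s,Z\rangle<\infty$ for real $s$ in that range,
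and so $M=e^\Lambda$ there. For $\|s\|_\infty\le1/(2a)$,
$|\partial_i\Lambda(s)|\le\sum_{j\ge1}a^j\|s\|_\infty^{j-1}\le2a$.

(c) We use the bound $|\kappa(Z_{i_1},\dots,Z_{i_j})|\le2^{j-1}a^j\tau$ of
\citet[Chapter~9]{FMN}. Here $\tau$ is the number of spanning trees of the graph
on $\{1,\dots,j\}$ that joins $u$ and $v$ when $i_u$ and $i_v$ are equal or
adjacent. By Cayley's formula, the sum of $\tau$ over $i_2,\dots,i_j$ is at most
$j^{j-2}(\delta+1)^{j-1}$. Since $j^{j-2}\le e^j(j-1)!$, case (b) applies with
$2e(\delta+1)a$ in place of $a$.

(d) Let $\|s\|_\infty<r/2$. As a function of $u=e^{s_i}$, $M$ is a polynomial of
degree at most $N$. For any root $\zeta$, the ratio $\zeta/u$ is not of the form
$e^t$ with $|t|<r/2$. Hence $|1-\zeta/u|\ge1-e^{-r/2}\ge r/3$, and
$|\partial_iM/M|=|\sum_\zeta(1-\zeta/u)^{-1}|\le3N/r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In parts (i)--(iii), write $V_l=Z+W_l$ by Lemma~\ref{lem:add}. When $d=1$,
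independence gives
\begin{equation}\label{eq:cf}
\prod_{l=1}^L\widehat\nu_l(s_l)
=\widehat\mu(s_1+\dots+s_L)\,\E e^{\ii\sum_ls_lW_l}.
\end{equation}

\paragraph{Part (i).}
By taking projections, assume $d=1$ and $L=2$. Since
$\Prob(|Z|>t+a)\,\Prob(|W_l|\le a)\le\Prob(|V_l|>t)$, the tails of $Z$ are bounded
by those of $V_l$, up to a shift and a constant. The same holds for $W_l$. So all
functions in \eqref{eq:cf} are entire of finite order, and the identity holds on
$\C^2$.

If $\widehat\mu(s_0)=0$ for some $s_0\in\C$, then
$\widehat\nu_1(s)\widehat\nu_2(s_0-s)$ vanishes identically. This is impossible
for two nonzero entire functions. By Hadamard's factorization theorem,
$\widehat\mu=e^P$ for a polynomial $P$. Marcinkiewicz's theorem \citep{Luk} states
that a characteristic function of this form has $\deg P\le2$.

\paragraph{Part (ii).}
Take all $s_l=s_0/L$ in \eqref{eq:cf}. For some $l$,
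\[
0=|\widehat\nu_l(s_0/L)|\ge1-\Var(V_l)\,s_0^2/(2L^2),
\]
which is the first claim. Next, \eqref{eq:cf} gives
$\widehat\nu_l(s_0-s)\widehat\nu_{l'}(s)=0$ for $l\ne l'$ and all $s$. The second
factor is nonzero near $s=0$, so $\widehat\nu_l$ vanishes on an interval. By
Beurling's theorem \citep[Chapter~VII]{Koo}, a finite measure $\nu$ with
$\int_1^\infty t^{-2}\log\nu(|x|>t)\,dt=-\infty$ whose Fourier transform vanishes
on an interval is zero. This proves the second claim.

\paragraph{Part (iii).}
The independent summands $Z$ and $W_l$ of $V_l$ have finite second moments, and
we center them. Then
$\E(\langle V_1,V_2\rangle\mid Z)=\|Z\|_2^2+\E\langle W_1,W_2\rangle$. Hence
$\Var(\|Z\|_2^2)\le\Var\langle V_1,V_2\rangle=\mathrm{tr}(\Sigma_1\Sigma_2)$.

\paragraph{Part (iv).}
Let $c_1=\sup|\phi'/\phi|\in(0,3]$ and $c=c_1/12$. Write $s=-(a+\ii t)$ with
$a,t\in\R^d$ and $\|s\|_\infty\le c\beta$. The function $\phi'/\phi$ is odd and
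continuous, so there are $x_j$ with $(\beta/6)\phi'(x_j)/\phi(x_j)=a_j$. For any
phase $\omega_j$ and integer $J\ge1$, the function
\[
y\mapsto\Big\{\frac{\phi(x_j+\beta y/(6J))}{\phi(x_j)}\Big\}^J
\{2+\cos(t_jy+\omega_j)\}
\]
is integrable and lies in $\cB(\beta/2+|t_j|)\subset\cB(\beta)$. By assumption,
the product of these functions over $j$ is the density of $\mu*G_J$ for a
positive measure $G_J$. As $J\to\infty$, the product converges locally uniformly
to $e^{\langle a,y\rangle}\prod_j\{2+\cos(t_jy_j+\omega_j)\}$.

Let $\mu$ be supported in $[-R,R]^d$. Then
$G_J(E)\le(\mu*G_J)(E+[-R,R]^d)$ for every cube $E$. So a subsequence of $G_J$
converges vaguely to a measure $G$, and $\mu*G$ has the limiting density. The
same inequality shows that $e^{-\langle a,y\rangle}G(dy)$ has uniformly bounded
mass on unit cubes.

Each $e^{\ii t_jy_j}$ is a linear combination of the functions
$2+\cos(t_jy_j+\omega_j)$ with $\omega_j\in\{0,\pm\pi/2,\pi\}$. Take the
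corresponding combination of the measures $G$ and multiply it by
$e^{\sum_js_jy_j}$. We obtain a complex measure $G'$, with uniformly bounded
variation on unit cubes, whose convolution with $e^{\sum_js_jz_j}\mu(dz)$ is
Lebesgue measure. Evaluating on $[-N,N]^d$ gives
\[
(2N)^d=M(s)\,G'([-N,N]^d)+O(N^{d-1})\qquad(N\to\infty).
\]
Hence $M(s)\ne0$. \qed

\end{document}
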